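# Extreme quantile estimation for norms of Gaussian scale mixtures from five points per path

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $n$ independent copies of $Y=\mathcal RZ$ on $[0,1]^d$. Here $\mathcal R$ has a second-order Pareto tail, and $Z$ is an independent centred Gaussian field with unknown covariance, $H$-Hölder in mean square and nondegenerate at a known site. Each path is observed without noise at $m$ sites chosen independently of the data. If all paths share the same fixed sites, the minimax error for an extreme quantile of $\|Y\|_\infty$ is the error for fully observed paths plus $m^{-H/d}\sqrt{\log m}$. For $5\le m\le n^{O(1)}$ and $H\le d/2$, we construct a design and an estimator for which the discretisation term is $(m\sqrt n)^{-H/d}$, up to a logarithmic factor, for every $L^p$-norm. For the supremum norm, no design improves on this power. In particular, five sites per path give a polynomial rate. In the remaining case $d=1$, $H>1/2$, we obtain $m^{-H}n^{-1/4}$ up to a logarithmic factor. For $H>2/3$ and bounded $m$, we prove that the discretisation term for the supremum norm on the interval is polynomially larger than $(m\sqrt n)^{-H}$.

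**Keywords:** Extreme quantile estimation, Functional data analysis, Gaussian comparison, Minimax rate, Sampling design

**AMS subject classification:** 62G32, 62R10, 60G15

## 1. Introduction

The worst loss over a period and the heaviest rainfall over a region are norms of random functions that are recorded at finitely many sites. Pere, Avelin, Garino, Ilmonen and Viitasaari [14] asked how the number $m$ of sites per path has to grow with the number $n$ of paths for discretisation not to affect extreme value inference. One of their main examples is $Y=\mathcal RZ$, where $\mathcal R$ has extreme value index $\gamma>0$ and $Z$ is an $H$-Hölder Gaussian process. With $k$ upper order statistics, their sufficient condition for asymptotic normality is essentially $m^H\gg k^{\gamma+1/2}$.

We ask how many sites are needed in this model when the covariance is unknown and both the estimator and the sites may be chosen. Let $r_n$ be the minimax error for an extreme quantile of $\|Y\|_\infty$ when the paths on $[0,1]^d$ are fully observed. In the model of Section 2, the minimax error is

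$$
\begin{aligned}
&r_n+m^{-H/d}\sqrt{\log m}&&\text{if all paths share the same fixed sites},\\
&r_n+(m\sqrt n)^{-H/d}&&\text{if the sites may vary from path to path}.
\end{aligned}
$$

The second line holds for $H\le d/2$ and $5\le m\le n^{O(1)}$, with a factor $\log^3n$ between the upper and lower bounds on its last term. The lower bound covers all designs that are independent of the data. The condition $H\le d/2$ is automatic for $d\ge2$, and on the interval it covers Brownian and rougher paths. For $d=1$ and $H>2/3$ we show that the second formula fails in general.

Thus $n$ paths with $m$ sites each can resolve the supremum on a grid of about $m\sqrt n$ points, even when no individual supremum can be approximated. By Breiman's lemma [3], the tail of $\|Y\|_p$ depends on $Z$ to first order only through $\mathbb E\|Z\|_p^{1/\gamma}$. This number is determined by the covariance, and the sample contains about $nm^2$ pairs of sites.

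The difficulty is that, at resolution $m\sqrt n$, a typical pair is seen only a few times, so its covariance cannot be estimated accurately by averaging. We instead observe pairs of increments at all pairs of scales. We then prove a Gaussian comparison inequality for $L^p$-norms that is linear in the relative error of the resulting variance estimates.

In related work, Drees, de Haan and Turkman [7] study extreme value estimators for processes on a common grid that becomes dense. The revised version of [14] adds Monte Carlo integration, again with $m\to\infty$. The bound $m^{-H}\sqrt{\log m}$ for discretised Gaussian maxima appears in [2]. Pooling sparse curves to estimate a covariance is standard [17], and the effect of the design on mean estimation is studied in [1, 4]. Our allocation of paths to scales follows multilevel and multi-index Monte Carlo [10, 8], and our comparison inequality builds on the interpolation proof of the Sudakov–Fernique inequality [5]. We are not aware of earlier minimax results over designs for the supremum of a Gaussian field with unknown covariance.

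Section 2 gives the model and treats common designs. Section 3 contains the new design and the main results. All proofs are in the appendices.

## 2. General framework

Fix $T=[0,1]^d$, a site $t_0\in T$, and constants $H\in(0,1)$, $K>0$, $A\ge2$ and $\rho<0$. Throughout, $g$ denotes a standard normal variable.

**Definition 1** (Model)**.** *We assume $Y=\mathcal RZ$ with $\mathcal R$ and $Z$ independent. The variable $\mathcal R$ is positive and, for some $\gamma,c_{\mathcal R}\in[1/A,A]$,*

$$\big|x^{1/\gamma}\,\mathbb P(\mathcal R>x)-c_{\mathcal R}\big|\le Ax^{\rho/\gamma},\qquad x>0.\tag{1}$$

*The field $Z$ is centred Gaussian with continuous paths, and*

$$\mathbb EZ(t_0)^2=1,\qquad \mathbb E|Z(t)-Z(s)|^2\le K^2|t-s|^{2H},\quad s,t\in T.\tag{2}$$

The normalisation at $t_0$ divides the scale between $\mathcal R$ and $Z$. No stationarity is assumed.

Let $Y_1,\dots,Y_n$ be i.i.d. copies of $Y$. A *design* is an array of sites $(t_{ij})_{i\le n,\,j\le m}$, deterministic or random, independent of the paths. We observe the sites and the values $Y_i(t_{ij})$, where $m$ may depend on $n$. A design is *common* if it is deterministic and $t_{ij}$ does not depend on $i$.

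Write $U_X(t)$ for the $(1-1/t)$-quantile of $X$. For $p\in[1,\infty]$ and $q=q_n\to0$, our target is $x_q=U_{\|Y\|_p}(1/q)$.

**Definition 2** (Rates)**.** *An estimator $\hat x$ attains $\delta_n$ if $\log(\hat x/x_q)=O_{\mathbb P}(\delta_n)$ uniformly over the model. The sequence $\delta_n$ is a lower bound for a class of designs if there is $c>0$ such that, for all large $n$, every design in the class and every estimator satisfy*

$$\sup_{(\mathcal R,Z)}\mathbb P\big(|\log(\hat x/x_q)|\ge c\delta_n\big)\ge c.$$

*The same terms are used for other positive targets.*

The Hill estimator [11] and the Weissman estimator [16] based on a sample $X_1,\dots,X_n$ are

$$\hat\gamma=\frac1k\sum_{i=0}^{k-1}\log\frac{X_{n-i,n}}{X_{n-k,n}},\qquad \hat x_q=X_{n-k,n}\,D_n^{\hat\gamma},\qquad D_n=\frac k{nq}.\tag{3}$$

Except in Corollary 1, Remark 1 and Lemma 3, we take

$$k=\big\lfloor n^{-2\rho/(1-2\rho)}\big\rfloor,\qquad r_n=\frac{\log D_n}{\sqrt k},$$

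and we assume $D_n\to\infty$.

Given a partition of $T$ into congruent cubes, the *site* of a cube is $t_0$ if the cube contains $t_0$, and its centre otherwise. Let $\pi t$ be the site of the cube containing $t$. The *plug-in estimator* is (3) computed from $X_i=\|Y_i\circ\pi\|_p$, for the partition into $\lfloor m^{1/d}\rfloor^d$ cubes. Apart from the position of the sites within the cells, it is the estimator of [14].

**Theorem 1.** *Let $m\ge2$. Put $b_m=m^{-H/d}$ if $p<\infty$, and $b_m=m^{-H/d}\sqrt{\log m}$ if $p=\infty$.*

1. *The sequence $r_n$ is a lower bound even if the paths are fully observed.*
2. *The plug-in estimator attains $r_n+b_m$.*
3. *The sequence $r_n+b_m$ is a lower bound for common designs.*

On a common grid, therefore, no estimator has a better rate than the plug-in estimator. Any improvement has to come from the design.

## 3. Staggered designs

In this section $m\ge5$, $\log m=O(\log n)$ and $n$ is large. Put $\ell=\log n$. The powers of $\ell$ below are chosen to keep the proofs short.

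**The design.** Let $b=\lfloor(m/5)^{1/d}\rfloor$, and let $J$ be the largest integer with $2^{dJ}\le\sqrt n/\ell^3$. For $0\le j\le J$, take nested partitions of $T$ into $(b2^j)^d$ congruent cubes, with site maps $\pi_j$. Put $S_j=\pi_j(T)$ and $S=\bigcup_jS_j$.

For $j\ge1$, split the cubes of depth $j$ into $2^{dj}$ groups of $b^d$ cubes. The *stencil* of a group consists of the points $\pi_jt$ and $\pi_{j-1}t$ with $t$ in one of its cubes. Every path is observed on $S_0$. To each ordered pair of groups, of depths $i$ and $j$, we assign

$$\big\lfloor nJ^{-2}2^{-d(i+j)}\big\rfloor$$

paths, which are also observed on the two stencils. Different pairs receive different paths. This uses at most $n$ paths and at most $5b^d\le m$ sites per path.

**The estimator.** As in [15], we remove $\mathcal R$ by using scale-free statistics. Let $\mathcal F$ consist of the sets $F\subset S$ with $t_0\in F$ and $\#F\le6$ that are observed in full on $N_F\ge\ell^3$ paths. For $a\in\mathbb R^F$, let $\hat\sigma_F(a)$ be the median over these paths of

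$$\Big|\sum_{t\in F}a_tY_i(t)\Big|\Big/|Y_i(t_0)|.$$

Put $\delta_F=\ell/\sqrt{N_F}$. Let $\hat\Sigma$ be the positive semidefinite matrix indexed by $S$ that has the smallest Frobenius norm subject to

$$e^{-\delta_F}\hat\sigma_F(a)\le(a^\top\hat\Sigma a)^{1/2}\le e^{\delta_F}\hat\sigma_F(a),\qquad F\in\mathcal F,\ a\in\mathbb R^F.\tag{4}$$

After squaring, these constraints are linear in $\hat\Sigma$. If they cannot be met, take the identity matrix. Given the data, let $\hat Z\sim N(0,\hat\Sigma)$, and define

$$\theta_p(\alpha)=\mathbb E\|Z\|_p^\alpha,\qquad \hat\theta_p(\alpha)=\mathbb E\big[\|\hat Z\circ\pi_J\|_p^\alpha\mid\hat\Sigma\big].$$

Finally, let $\bar\gamma$ and $\bar x_q$ be the estimators (3) computed from $|Y_i(t_0)|$, and set

$$\check x_q=\bar x_q\left(\frac{\hat\theta_p(1/\bar\gamma)}{\mathbb E_g|g|^{1/\bar\gamma}}\right)^{\bar\gamma},\tag{5}$$

where $\mathbb E_g$ integrates over $g$ only. Neither the design nor the estimator uses $H$, $K$ or $\gamma$.

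The discretisation error is measured by

$$e_n=\begin{cases}(m\sqrt n)^{-H/d},&H\le d/2,\\ m^{-H}n^{-1/4},&d=1,\ H>1/2.\end{cases}$$

We first state the result for the Gaussian field alone. Let $I=[1/(2A),2A]$.

**Theorem 2.**

1. *Under the staggered design there is a constant $C$ such that, with probability tending to one uniformly over $Z$ satisfying (2) and over all positive $\mathcal R$,*
$$\sup_{p\in[1,\infty]}\ \sup_{\alpha\in I}\ \left|\log\frac{\hat\theta_p(\alpha)}{\theta_p(\alpha)}\right|\le C\big(n^{-1/2}+e_n\big)\log^3n.$$
2. *For estimating $\mathbb E\|Z\|_\infty$, the sequence $n^{-1/2}+(m\sqrt n)^{-H/d}$ is a lower bound for all designs, even if $\mathcal R\equiv1$.*
3. *If $d=1$, $H>2/3$ and $m$ is bounded, then $n^{-H/2+\beta}$ is such a lower bound for some $\beta=\beta(H)>0$.*

This leads to our main result on extreme quantiles.

**Theorem 3.** *Consider the model of Definition 1, with $m\ge5$ and $\log m=O(\log n)$.*

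1. *For every $p\in[1,\infty]$, the estimator $\check x_q$ attains $r_n+e_n\log^3n$.*
2. *For $p=\infty$, the sequence $r_n+(m\sqrt n)^{-H/d}$ is a lower bound for all designs. Under the assumptions of Part 3 of Theorem 2, so is $r_n+n^{-H/2+\beta}$.*

*In particular, for $p=\infty$ and $H\le d/2$, the minimax rate over all designs is $r_n+(m\sqrt n)^{-H/d}$, up to a factor $\log^3n$ in the second term.*

**Corollary 1.** *Consider the setting of Theorem 3, but let $k\to\infty$ be any sequence with $\sqrt k(n/k)^\rho\to0$, $D_n\to\infty$ and $\log D_n=o(\sqrt k)$. If $\sqrt k\,e_n\log^3n=o(\log D_n)$, then*

$$\frac{\sqrt k}{\log D_n}\left(\frac{\check x_q}{x_q}-1\right)\xrightarrow{d}N(0,\gamma^2).$$

*The estimator (3) based on the true norms has the same limit. So does the plug-in estimator, provided that $\sqrt k\,b_m=o(\log D_n)$.*

**Remark 1.** Let $d=1$, $p=\infty$, $H\le1/2$, $k=\lfloor n^\lambda\rfloor$ and $\log D_n=O(\log n)$. The limit in Corollary 1 is obtained with $m=\max(5,\lceil n^\mu\rceil)$ as soon as $\mu$ exceeds the following value.

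| Method | Threshold for $\mu$ |
|---|---|
| Condition of [14] | $\lambda(\gamma+1/2)/H$ |
| Common design | $\lambda/(2H)$ |
| Staggered design | $\lambda/(2H)-1/2$ |

By Theorems 1 and 3, neither of the last two thresholds can be lowered uniformly over the model while it is positive. Five sites per path suffice whenever $\lambda<H$.

**Remark 2.** Gaussianity cannot be replaced by the moment bounds $\mathbb E|Z(t)-Z(s)|^r\le K_r|t-s|^{Hr}$ used in [14]. Fix $m$, and take $m+1$ nonnegative Lipschitz bumps $\psi_i$ of equal small height, with disjoint supports that avoid $t_0$. Let $Z=g(1+\sum_i\epsilon_i\psi_i)$, where $\epsilon$ is independent of $g$ and uniform on either the even or the odd vectors of $\{0,1\}^{m+1}$. Any $m$ values of $Z$ have the same law in both cases. However, $\mathbb E\|Z\|_\infty^\alpha$ differs, since $\epsilon=0$ is possible only in the even case. Hence no design with $m$ sites per path is consistent over that larger class.

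We do not determine the exact logarithmic factor, or the minimax rate over all designs when $p<\infty$ or when $d=1$ and $H>1/2$. Designs that adapt to earlier observations are not considered.

# Appendices

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $m$ or the element of the model. We use Dudley's entropy bound, Gaussian concentration, the equivalence of moments of Gaussian norms and the Sudakov–Fernique inequality, for which see [13].

## A. Proofs of Section 2

**Lemma 1.** *Let $X,X'\ge0$ have each moment bounded by a constant, and let $\mathbb P(X\le x)\le Cx$ for $x>0$. There is $r=r(A)<\infty$ such that*

$$|\mathbb EX^\alpha-\mathbb EX'^\alpha|\le C\,(\mathbb E|X-X'|^r)^{1/r},\qquad\alpha\in I.$$

*Moreover, $\mathbb EX^\alpha\ge c$, and $\alpha\mapsto\log\mathbb EX^\alpha$ is $C$-Lipschitz on $I$.*

*Proof.* We have $|x^\alpha-y^\alpha|\le x^{\alpha-1}|x-y|$ for $\alpha\le1$, and $|x^\alpha-y^\alpha|\le\alpha(x+y)^{\alpha-1}|x-y|$ for $\alpha>1$. Apply Hölder's inequality, with the conjugate exponent $r'$ chosen so that $(1-1/(2A))r'<1$. The required negative moments of $X$ are then bounded. The lower bound follows from $\mathbb P(X\le x)\le Cx$, and the last claim from $\mathbb EX^\alpha|\log X|\le C$. ∎

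**Lemma 2.** *Under (2), $\|Z\|_p$ satisfies the assumptions on $X$ in Lemma 1, uniformly in $p$. For a partition into $N$ congruent cubes and $\alpha\in I$,*

$$\big|\mathbb E\|Z\circ\pi\|_p^\alpha-\theta_p(\alpha)\big|\le CN^{-H/d}\sqrt{\log2N}.$$

*For $p<\infty$ the logarithm can be omitted, with $C$ depending on $p$.*

*Proof.* Dudley's bound controls the moments of $\|Z\|_\infty$. Let $\xi$ be the average of $Z$ over $\{t\in T:K|t-t_0|^H\le1/2\}$. Then $\operatorname{Var}\xi\ge1/4$ and $|\xi|\le C\|Z\|_p$, so $\mathbb P(\|Z\|_p\le x)\le Cx$.

Dudley's bound on each cube, Gaussian concentration and a union bound show that the $L^r(\mathbb P)$-norm of $\|Z-Z\circ\pi\|_\infty$ is at most $CN^{-H/d}\sqrt{\log 2N}$. For $p\le r<\infty$ we also have $\mathbb E\|Z-Z\circ\pi\|_p^r\le\int_T\mathbb E|Z(t)-Z(\pi t)|^r\,dt\le CN^{-rH/d}$. Apply Lemma 1, increasing $r$ if necessary. ∎

**Lemma 3.** *Let $\mathcal R$ satisfy (1) and put $\alpha=1/\gamma$. Let $M\ge0$ be independent of $\mathcal R$, with $\mathbb EM^\alpha\ge c$ and $\mathbb EM^{\alpha(1-\rho)}\le C$. Then, uniformly,*

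$$\log U_{\mathcal RM}(t)=\gamma\log\big(c_{\mathcal R}\,t\,\mathbb EM^\alpha\big)+O(t^\rho),\qquad t\to\infty.\tag{6}$$

*Suppose $k\to\infty$, $k/n\to0$ and $D_n\to\infty$. The estimators (3) based on i.i.d. copies of $\mathcal RM$ can be represented so that, uniformly,*

$$\hat\gamma=\frac\gamma k\sum_{i=1}^kE_i+O_{\mathbb P}\big((n/k)^\rho\big),\qquad \log\frac{\hat x_q}{U_{\mathcal RM}(1/q)}=(\hat\gamma-\gamma)\log D_n+O_{\mathbb P}\big(k^{-1/2}+(n/k)^\rho\big),\tag{7}$$

*where the $E_i$ are i.i.d. standard exponential.*

*Proof.* Conditioning on $M$ in (1) gives

$$\big|x^\alpha\mathbb P(\mathcal RM>x)-c_{\mathcal R}\mathbb EM^\alpha\big|\le Ax^{\alpha\rho}\,\mathbb EM^{\alpha(1-\rho)},$$

and inversion gives (6). Write the sample as $U_{\mathcal RM}(P_i)$ with standard Pareto variables $P_i$. Then $\log(kP_{n-k,n}/n)=O_{\mathbb P}(k^{-1/2})$. By Rényi's representation, $\sum_{i<k}\log(P_{n-i,n}/P_{n-k,n})$ is a sum of $k$ independent standard exponentials. Substituting (6) into (3) gives (7). ∎

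All lower bounds use Le Cam's argument in the following form. Suppose that two priors give laws of the data at total variation distance at most $1/2$. Suppose also that the logarithm of the target is constant under each prior, with values at least $2\delta$ apart. Then every estimator errs by at least $\delta$ with probability at least $1/4$ under some element of the model.

For a cube $Q$ of side $w$, put $\psi_Q(t)=(2/w)\operatorname{dist}(t,\mathbb R^d\setminus Q)$. This function has maximum one, and $|\psi_Q(t)-\psi_Q(s)|\le2w^{-H}|t-s|^H$. Consider disjoint cubes of side $w$ that do not contain $t_0$, and centred variables $V_Q$ of variance at most $4$, jointly Gaussian with $g$. At most two bumps contribute to any increment, so

$$g+h\sum_QV_Q\psi_Q,\qquad h=cw^H,\tag{8}$$

satisfies (2) when $c$ is small enough.

*Proof of Theorem 1.* **Part 1.** We use the perturbation of Hall and Welsh [9]. Take $Z\equiv g$, $u=n/k$ and $\gamma_1=1/\alpha_1=1+c_0/\sqrt k$. Let $\mathcal R_0$ be standard Pareto. Let $\mathcal R_1$ have the same distribution function up to $u$, and tail $u^{-1}(x/u)^{-\alpha_1}$ for $x>u$.

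Then $c_{\mathcal R_1}=u^{\alpha_1-1}\to1$. Since $u^{-\rho}\le C\sqrt k$, for $1\le x\le u$ we have

$$0\le x^{\alpha_1-1}-u^{\alpha_1-1}\le c_0k^{-1/2}\log(u/x)\le Cc_0x^{\alpha_1\rho}.$$

For other $x$, (1) is immediate. So both laws belong to the model if $c_0$ is small. The Kullback–Leibler divergence between the two samples is at most $Cnu^{-1}c_0^2/k=Cc_0^2$. By (6), the two values of $\log x_q$ differ by $c_0r_n+O(k^{-1/2})$. As $D_n\to\infty$, Pinsker's inequality and Le Cam's argument give the claim.

**Part 2.** Put $M=\|Z\circ\pi\|_p$. We have $\mathbb EM^\alpha\ge c$: for large $m$ by Lemma 2, and for bounded $m$ because $M\ge|Z(t_0)|/m$. Lemma 2 and (6) give $\log(U_{\mathcal RM}(1/q)/x_q)=O(b_m+q^{-\rho})$. Now use (7), together with $(n/k)^\rho=O(k^{-1/2})$ and $q^{-\rho}=o(k^{-1/2})$.

**Part 3.** If $\mathcal R$ is standard Pareto, (6) gives

$$\log(qx_q)=\log\mathbb E\|Z\|_p+o(r_n).\tag{9}$$

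Hence any lower bound $\delta_n$ for $\mathbb E\|Z\|_p$ with $\mathcal R\equiv1$ yields the lower bound $r_n+\delta_n$ for $x_q$. Indeed, the Pareto factors can be simulated, so we may use (9) when $\delta_n>r_n$, and Part 1 otherwise.

Partition $T$ into $N$ congruent cubes, with $2(m+1)\le N\le Cm$. At least $N/2$ of them contain neither $t_0$ nor a design site. With these cubes in (8), the data have the same law as for $Z\equiv g$.

For $p<\infty$ take $V_Q=g$. Then $\|Z\|_p\ge\|Z\|_1\ge(1+ch)|g|$. For $p=\infty$ take i.i.d. standard normal $V_Q$, independent of $g$. Then $\|Z\|_\infty\ge|g|+h\max_Q\operatorname{sign}(g)V_Q$. In both cases $\mathbb E\|Z\|_p\ge\mathbb E|g|+cb_m$. ∎

## B. Proofs of Section 3

Let $\Sigma$ be the covariance matrix of $Z$ on $S$, and write $\sigma(a)^2=a^\top\Sigma a$. A vector is *$r$-sparse* if it has at most $r$ nonzero entries. We write $|a|$ for the Euclidean norm.

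**Lemma 4.** *With probability tending to one uniformly, $\Sigma$ satisfies (4). On this event,*

$$|u^\top(\hat\Sigma-\Sigma)v|\le C\delta_F\,\sigma(u)\sigma(v),\qquad F\in\mathcal F,\ u,v\in\mathbb R^F.\tag{10}$$

*Proof.* Let $G,G'$ be jointly Gaussian standard normal variables, and let $0<\delta\le1$. The correlation of $G-e^\delta G'$ and $G+e^\delta G'$ is at most $-\tanh\delta$. Two centred jointly Gaussian variables with correlation $\varrho$ have equal signs with probability $1/2+\arcsin(\varrho)/\pi$. Thus

$$\mathbb P(|G|>e^\delta|G'|)\le\frac12-\frac{\tanh\delta}\pi\le\frac12-\frac\delta6.\tag{11}$$

The ratios defining $\hat\sigma_F$ do not involve $\mathcal R$. For $a\in\mathbb R^F$ and $x\ge0$, the sets $\{z:|a^\top z|>x|z_{t_0}|\}$ and $\{z:|a^\top z|<x|z_{t_0}|\}$ are positivity sets of quadratic forms in at most six variables. They therefore form a class of VC dimension at most $21$. By the Vapnik–Chervonenkis inequality [6, Chapters 12–13], all their empirical frequencies are within $\delta_F/7$ of their probabilities, except with probability at most

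$$8(n+1)^{21}\exp(-cN_F\delta_F^2)=8(n+1)^{21}e^{-c\ell^2}.$$

Since $\#\mathcal F\le n^C$, this holds for all $F$ simultaneously with probability tending to one.

Suppose $\sigma(a)>0$. Apply (11) to $a^\top Z/\sigma(a)$ and $Z(t_0)$, in both orders. Fewer than half of the ratios exceed $e^{\delta_F}\sigma(a)$, and fewer than half are below $e^{-\delta_F}\sigma(a)$. Moreover, almost surely $\hat\sigma_F$ vanishes on the whole subspace $\{\sigma=0\}$. Thus $\Sigma$ satisfies (4).

Both matrices now satisfy (4), so $|a^\top(\hat\Sigma-\Sigma)a|\le(e^{4\delta_F}-1)\sigma(a)^2$. Apply this to $a=\lambda u\pm v/\lambda$, subtract, and optimise over $\lambda>0$ to obtain (10). ∎

**Lemma 5.** *On the event of Lemma 4, every $3$-sparse $a\in\mathbb R^{S_J}$ satisfies*

$$|a^\top(\hat\Sigma-\Sigma)a|\le C\ell n^{-1/2}\sigma(a)^2+C\ell^4e_n^2|a|^2.$$

*Proof.* Put $y_0=1$ and, for $j\ge1$, $y_j=(J2^{dj})^{1/2}$ and $h_j=(b2^j)^{-H}$. Let $\mathbf 1_t$ be the coordinate vector at $t$. Telescoping gives

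$$a=a^0+\sum_sa_s\sum_{j=1}^Ju_{j,s},\qquad a^0=\sum_sa_s\mathbf 1_{\pi_0s},\qquad u_{j,s}=\mathbf 1_{\pi_js}-\mathbf 1_{\pi_{j-1}s}.$$

By (2), $\sigma(u_{j,s})\le Ch_j$. Give $a^0$ depth $0$ and $u_{j,s}$ depth $j$.

Take two of these vectors, of depths $i$ and $j$. Their supports and $t_0$ form a set $F$ of at most six points, and

$$N_F\ge\frac n{2y_i^2y_j^2}\ge\ell^3.$$

For $i,j\ge1$ the first inequality is immediate from the design. If exactly one depth is zero, it follows by summing over all choices of the other group. If both are zero, then $N_F=n$.

Hence $F\in\mathcal F$ and $\delta_F\le\sqrt2\,\ell n^{-1/2}y_iy_j$. Put $B=\sum_{j=1}^Jy_jh_j$. Expanding the quadratic form and using (10), we get

$$|a^\top(\hat\Sigma-\Sigma)a|\le C\ell n^{-1/2}\big(\sigma(a^0)+B|a|\big)^2\le C\ell n^{-1/2}\big(\sigma(a)^2+B^2|a|^2\big).$$

The last step uses $\sigma(a^0)\le\sigma(a)+CB|a|$. Finally, $J\le\ell$ and $2^{dJ}\le\sqrt n$ give

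$$B\le C\ell^{3/2}m^{-H/d}\max_{j\le J}2^{j(d/2-H)}\le C\ell^{3/2}n^{1/4}e_n.\qquad∎$$

We next turn this bound on sparse vectors into a bound on norms. Let $L\ge2$, and on $\mathbb R^L$ put $f(z)=(L^{-1}\sum_i|z_i|^p)^{1/p}$, with $f(z)=\max_i|z_i|$ for $p=\infty$.

Call a centred Gaussian vector $X\in\mathbb R^L$ *regular*, with constant $K_1$ and index set $V$, if

$$\mathbb E\max_i|X_i|\le K_1,\qquad\#V\ge L/K_1,\qquad\operatorname{Cov}(X_i,X_j)\ge1/K_1\quad(i,j\in V).$$

In the next two lemmas the constants depend only on $K_1$ and $A$, and in particular not on $p$ or $L$. Define

$$s(X)=\min_{v\in V}f\Big(\big(\operatorname{Var}(X_i\mid X_v)^{1/2}\big)_{i\le L}\Big).$$

**Lemma 6.** *If $X$ is regular, then $\mathbb P(f(X)\le x)\le Cx$ for $x>0$, and $\mathbb Ef(X)^{\alpha-2}\le C/s(X)$ for $\alpha\in I$.*

*Proof.* Let $\xi$ be the average of $X_i$ over $V$. Then $\operatorname{Var}\xi\ge1/K_1$ and $|\xi|\le K_1f(X)$, which proves the first claim.

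Write $X=\xi\nu+W$, with $\nu$ deterministic and $W$ independent of $\xi$. Regularity gives $|\nu_i|\le C$ for all $i$ and $\nu_v\ge c$ for $v\in V$. In particular $f(W)\le Cf(X)$.

Let $\omega_i$ be the standard deviation of $W_i$. Some $v\in V$ has $\omega_v\le K_1f(\omega)$. Since $X_i-(\nu_i/\nu_v)X_v=W_i-(\nu_i/\nu_v)W_v$, we obtain

$$s(X)\le Cf(\omega)\le C\,\mathbb Ef(W),$$

where the last step is Jensen's inequality.

Every centred Gaussian vector $W$ and every norm satisfy $\mathbb P(\|W\|\le x\,\mathbb E\|W\|)\le Cx$ with a universal constant [12]. By independence,

$$\mathbb P(f(X)\le x)\le\mathbb P(|\xi|\le Cx)\,\mathbb P(f(W)\le Cx)\le Cx^2/s(X).$$

As $s(X)\le C$, integration proves the second claim for $\alpha<2$. For $\alpha\ge2$ it follows from the moment bounds. ∎

**Lemma 7** (Comparison)**.** *Let $X,X'\in\mathbb R^L$ be centred Gaussian vectors, with $X$ regular. Suppose that $\eta,\varepsilon>0$ and*

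$$|\operatorname{Var}(a^\top X')-\operatorname{Var}(a^\top X)|\le\eta\operatorname{Var}(a^\top X)+\varepsilon^2|a|^2\tag{12}$$

*for all $3$-sparse $a$. If $\eta+\varepsilon\sqrt{\log L}\le c$, then for all $\alpha\in I$ and $p\in[1,\infty]$,*

$$|\mathbb Ef(X')^\alpha-\mathbb Ef(X)^\alpha|\le C\big(\eta+\varepsilon\sqrt{\log L}\big).$$

*Proof.* The constants will not depend on $p$, so we may assume $p<\infty$ and pass to the limit. Let $G$ be an independent standard normal vector in $\mathbb R^L$.

By (12), the two covariance matrices differ entrywise by at most $C(\eta+\varepsilon^2)$. The Sudakov–Fernique inequality, applied to the signed coordinates of $X'$ and $\sqrt{1+\eta}X+\varepsilon G$, gives $\mathbb E\max_i|X'_i|\le C$. So $X'$ is regular with the same set $V$. Also, (12) holds with $X$ and $X'$ interchanged and $(\eta,\varepsilon^2)$ doubled. It therefore suffices to bound $\mathbb Ef(X')^\alpha$ from above.

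*Step 1: conditioning on one coordinate.* Let $v$ attain the minimum in $s=s(X)$. Regressing on the standardised $v$th coordinate, we may write

$$X=g\mu+U,\qquad X'=g\mu'+U',$$

with $g,U,U',G$ independent and $\max_i|\mu_i-\mu_i'|\le C(\eta+\varepsilon^2)$.

We have $\operatorname{Var}(a^\top U)=\min_\lambda\operatorname{Var}(a^\top X-\lambda X_v)$, and likewise for $U'$. For $2$-sparse $a$, both minimisers are bounded by $C|a|$. Hence (12) gives, for such $a$ and some $C_1\ge1$,

$$
\begin{aligned}
\operatorname{Var}(a^\top U')&\le(1+\eta)\operatorname{Var}(a^\top U)+C_1^2\varepsilon^2|a|^2,\\
\operatorname{Var}(a^\top U)&\le(1+2\eta)\operatorname{Var}(a^\top U')+C_1^2\varepsilon^2|a|^2.
\end{aligned}
$$

Put $U''=\sqrt{1+\eta}\,U+C_1\varepsilon G$ and $\Delta=\operatorname{Cov}U''-\operatorname{Cov}U'$. These inequalities imply

$$a^\top\Delta a\ge0\ \text{ for all $2$-sparse }a,\qquad\Delta_{ii}\le C(\eta\operatorname{Var}U_i+\varepsilon^2).\tag{13}$$

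In particular $|\Delta_{ij}|\le(\Delta_{ii}\Delta_{jj})^{1/2}$.

Let $X^t=g\mu+\sqrt{1-t}\,U'+\sqrt t\,U''$ for $t\in[0,1]$. These vectors are uniformly regular with the set $V$, since their covariances are entrywise within $C(\eta+\varepsilon^2)$ of that of $X$ and their expected maxima are bounded. Moreover, $\operatorname{Cov}X^t\succeq t(\operatorname{Cov}X+\varepsilon^2\mathrm{Id})$. Thus $\operatorname{Var}(X_i^t\mid X_j^t)\ge t(\operatorname{Var}(X_i\mid X_j)+\varepsilon^2)$ for $i\ne j$, and

$$s(X^t)\ge c\sqrt t\,(s+\varepsilon).\tag{14}$$

*Step 2: interpolation.* For $0<\kappa\le1$, put $y_i=(z_i^2+\kappa^2)^{1/2}$ and $f_\kappa(z)=f(y)$. This function is smooth and $1$-Lipschitz for the norm $f$, and $f\le f_\kappa\le f+\kappa$. With $w_i=y_i^p/\sum_jy_j^p$, differentiation gives

$$\frac{u^\top\nabla^2f_\kappa(z)\,u}{f_\kappa(z)}=\frac{p-1}2\sum_{i,j}w_iw_j\left(\frac{z_iu_i}{y_i^2}-\frac{z_ju_j}{y_j^2}\right)^2+\sum_i\frac{w_i\kappa^2u_i^2}{y_i^4}.$$

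The Hessian is therefore a nonnegative combination of matrices $aa^\top$ with $a$ $2$-sparse. By (13), $\operatorname{tr}(\Delta\nabla^2f_\kappa)\ge0$. Furthermore,

$$|\nabla f_\kappa^\top\Delta\nabla f_\kappa|\le\Big(\sum_i|\partial_if_\kappa|\,\Delta_{ii}^{1/2}\Big)^2\le f\big((\Delta_{ii}^{1/2})_i\big)^2\le C(\eta s^2+\varepsilon^2).$$

Gaussian integration by parts, Lemma 6 and (14) now yield

$$
\begin{aligned}
\frac d{dt}\mathbb Ef_\kappa(X^t)^\alpha
&=\frac\alpha2\,\mathbb E\Big[\big(f_\kappa^{\alpha-1}\operatorname{tr}(\Delta\nabla^2f_\kappa)+(\alpha-1)f_\kappa^{\alpha-2}\nabla f_\kappa^\top\Delta\nabla f_\kappa\big)(X^t)\Big]\\
&\ge-\frac{C(\eta s^2+\varepsilon^2)}{\sqrt t\,(s+\varepsilon)}\ \ge\ -\frac{C(\eta+\varepsilon)}{\sqrt t}.
\end{aligned}
$$

Integrating over $t$ and letting $\kappa\to0$ gives $\mathbb Ef(X^0)^\alpha\le\mathbb Ef(X^1)^\alpha+C(\eta+\varepsilon)$.

Finally, $f(X^0-X')\le C(\eta+\varepsilon^2)|g|$ and $f(X^1-X)\le\eta f(U)+C_1\varepsilon\max_i|G_i|$. By Lemmas 1 and 6, replacing $X^0$ by $X'$ and $X^1$ by $X$ costs at most $C(\eta+\varepsilon\sqrt{\log L})$. ∎

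*Proof of Theorem 2.* **Part 1.** Let $X$ and $X'$ be the restrictions of $Z$ and $\hat Z$ to $S_J$. Here $L\asymp m\sqrt n/\ell^3$, so $\log L\le C\ell$. By (2), $X$ is regular for large $n$, with $V$ the set of sites in a small fixed neighbourhood of $t_0$.

On the event of Lemma 4, Lemma 5 gives (12) with $\eta=C\ell n^{-1/2}$ and $\varepsilon=C\ell^2e_n$. Since $\eta+\varepsilon\sqrt{\log L}\to0$, Lemma 7 applies and gives

$$\big|\hat\theta_p(\alpha)-\mathbb E\|Z\circ\pi_J\|_p^\alpha\big|\le C\big(\ell n^{-1/2}+\ell^{5/2}e_n\big).$$

By Lemma 2, the remaining error is at most $CL^{-H/d}\sqrt\ell\le C\ell^2e_n$. Since $\theta_p(\alpha)\ge c$, the claim follows.

**Part 2.** Partition $T$ into $N$ congruent cubes, with $10m\sqrt n\le N\le Cm\sqrt n$. Choose distinct cubes $Q,Q'$ uniformly at random among those not containing $t_0$. With $h$ as in (8) and an independent standard normal $\zeta$, let

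$$Z_\pm=g+h\zeta(\psi_Q\pm\psi_{Q'}).$$

By the symmetry of $\zeta$, the observations of a path have the same law under both signs unless the path has sites in both $Q$ and $Q'$. For any design, the probability that some path does so is at most $nm^2/((N-1)(N-2))\le1/2$.

On the other hand,

$$\|Z_-\|_\infty=|g|+h|\zeta|\ \ge\ \max(|g|,|g+h\zeta|)=\|Z_+\|_\infty.$$

The difference equals $h|\zeta|$ when $g\zeta<0$ and $h|\zeta|\le2|g|$. The expectations thus differ by at least $ch\ge c(m\sqrt n)^{-H/d}$, and Le Cam's argument applies.

For the term $n^{-1/2}$, fix one cube $Q$ and compare $g+vh\zeta\psi_Q$ for $v=1$ and $v=1+c_0n^{-1/2}$. The Kullback–Leibler divergence of the full samples is at most $Cc_0^2$. The norm is nondecreasing in $v\ge0$, with slope $h|\zeta|$ when $g\zeta>0$. So the expectations differ by at least $cn^{-1/2}$.

**Part 3.** We hide many pairs of peaks. The two heights in a pair typically differ by much more than the perturbation, which makes the perturbation hard to detect. They nearly tie, however, whenever that pair carries the maximum.

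*Construction.* Since $H>2/3$, there is $\delta\in(0,1)$ with $2(1+\delta)/H+\delta<3$. Put

$$N=\lceil n^{1/40}\rceil,\qquad h=(N^\delta/n)^{H/2},\qquad w=C_0(N^{1+\delta}h)^{1/H},\qquad W=C_0(N^3h)^{1/H}.$$

Then $w=o(W)$, $W\le CN^5n^{-1/2}$ and $nw^2=o(N^3)$.

Let $v_1,\dots,v_N$ be equally spaced unit vectors in $\mathbb R^2$, and let $v_i^\perp$ be $v_i$ rotated by $\pi/2$. Let $\xi\sim N(0,\mathrm{Id}_2)$, and let $\omega_{ij},\zeta_{ij}$ be standard normal, for $i\le N$ and $j\in\{0,1\}$. Under the first hypothesis, $g$, $\xi$ and all these variables are independent. Under the second, $\zeta_{i1}$ is replaced by $\zeta_{i0}$ for every $i$. Define

$$
\begin{aligned}
O_{ij}&=h\big(N^3\langle\xi,v_i\rangle+N\omega_{ij}\big),\\
P_{ij}&=h\big(N^3\langle\xi,v_i\rangle+jN\langle\xi,v_i^\perp\rangle+\zeta_{ij}+N^{1+\delta}g\big).
\end{aligned}
$$

As a prior, take independent uniform points $\tau_{ij}\in[0,1]$. Condition on the event that the intervals $[\tau_{ij}-W,\tau_{ij}+W]$ are disjoint and contained in $(0,1)\setminus\{t_0\}$. This event has probability $1-O(N^2W)\to1$.

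Let $Z-g$ be the piecewise linear function that equals $P_{ij}$ at $\tau_{ij}$, equals $O_{ij}$ at $\tau_{ij}\pm w$, and vanishes at $\tau_{ij}\pm W$ and outside these intervals. It is a sum of disjoint trapezoids, whose heights have standard deviation at most $CN^3h$, and disjoint triangles, whose heights have standard deviation at most $CN^{1+\delta}h$. As in (8), condition (2) holds if $C_0$ is large.

*The hypotheses are indistinguishable.* Reveal the points $\tau_{ij}$ to the statistician. Since $m$ is bounded, the probability that some path has sites in three different intervals is $O(n(NW)^3)\to0$. Assume that this does not happen.

The observations of a path then have the same law under both hypotheses unless, for some $i$, it has sites within $w$ of both $\tau_{i0}$ and $\tau_{i1}$. The expected number of such paths is $O(nNw^2)=o(N^4)$. The observations of such a path are functions of $(g,O_{i0},O_{i1},P_{i0},P_{i1})$.

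The first three of these variables have the same law under both hypotheses. Given them, $hN^3\langle\xi,v_i\rangle$ has variance at least $(Nh)^2/3$, and $\langle\xi,v_i^\perp\rangle$ is an independent standard normal variable. So the conditional covariance of $(P_{i0},P_{i1})$ is at least $c(Nh)^2\mathrm{Id}_2$. The conditional means agree under the two hypotheses, and the conditional covariances differ only by $h^2$ off the diagonal.

Each such path therefore contributes at most $CN^{-4}$ to the Kullback–Leibler divergence. By Pinsker's and Jensen's inequalities, the total variation distance between the laws of the data tends to zero.

*The targets are separated.* The norm $\|Z\|_\infty$ is the largest of $|g|$, $|g+O_{ij}|$ and $|g+P_{ij}|$, so its law does not depend on the $\tau_{ij}$. By symmetry we may condition on $g>0$.

Let $\varphi_i\in[0,\pi]$ be the angle between $\xi$ and $v_i$, and let $i_*$ minimise it. Outside an event of probability $O(N^{-c})$, the following hold:

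- $|\xi|$, all $|\omega_{ij}|$ and all $|\zeta_{ij}|$ are at most $\ell$;
- $g\ge N^{-\delta/2}$ and $|\xi|\ge N^{-1/4}$;
- $\varphi_i-\varphi_{i_*}\ge N^{-5/4}$ for all $i\ne i_*$.

In that case, for large $n$, the path is positive, and $P_{i_*0}$ exceeds zero and every $O_{ij}$. For $i\ne i_*$ we have $\varphi_i\ge\pi/N$, and hence

$$N^3\langle\xi,v_{i_*}-v_i\rangle\ge cN^3|\xi|\,\varphi_i(\varphi_i-\varphi_{i_*})\ge cN^{3/4}\cdot N|\xi|\varphi_i>N|\xi|\varphi_i+2\ell.$$

Thus $P_{i_*0}>P_{ij}$ for $i\ne i_*$, and $\|Z\|_\infty=g+\max(P_{i_*0},P_{i_*1})$ under both hypotheses.

Both this expression and the norm itself always change by at most $2h\max|\zeta_{ij}|$ between the hypotheses. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(h)$ to the difference of expectations. Put $\chi=N\langle\xi,v_{i_*}^\perp\rangle$, and let $\zeta$ be an independent standard normal variable. The two values of $\mathbb E\|Z\|_\infty$ then differ by

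$$h\,\mathbb E\big[(\chi+\sqrt2\,\zeta)_+-\chi_+\big]+o(h).$$

The function $x\mapsto\mathbb E(x+\sqrt2\zeta)_+-x_+$ is positive and continuous, and $|\chi|\le\pi|\xi|$. The difference is therefore at least $ch$. Le Cam's argument gives the claim with $\beta=\delta H/80$. ∎

*Proof of Theorem 3.* Put $\Lambda(\gamma)=\gamma\log\big(\theta_p(1/\gamma)/\mathbb E|g|^{1/\gamma}\big)$, and define $\hat\Lambda$ in the same way from $\hat\theta_p$. Applying (6) to $M=\|Z\|_p$ and to $M=|Z(t_0)|$ gives

$$\log\frac{\check x_q}{x_q}=\log\frac{\bar x_q}{U_{|Y(t_0)|}(1/q)}+\hat\Lambda(\bar\gamma)-\Lambda(\gamma)+O(q^{-\rho}).$$

By (7), $\bar\gamma-\gamma=O_{\mathbb P}(k^{-1/2})$, so $\bar\gamma\in I$ with probability tending to one. The function $\Lambda$ is Lipschitz on $I$ by Lemmas 1 and 2, and Theorem 2 bounds $\sup_I|\hat\Lambda-\Lambda|$. Since $\ell^3n^{-1/2}=o(k^{-1/2})$, we obtain, uniformly over the model,

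$$\log\frac{\check x_q}{x_q}=(\bar\gamma-\gamma)\log D_n+O_{\mathbb P}\big(k^{-1/2}+\ell^3e_n\big).\tag{15}$$

This proves Part 1. Part 2 follows from Parts 2 and 3 of Theorem 2 by the reduction following (9). ∎

*Proof of Corollary 1.* The derivation of (15) remains valid for these $k$, and (7) gives $\sqrt k(\bar\gamma-\gamma)\xrightarrow{d}N(0,\gamma^2)$. The remainder in (15) is $o_{\mathbb P}(k^{-1/2}\log D_n)$. Since $\log D_n=o(\sqrt k)$, we may replace $\log(\check x_q/x_q)$ by $\check x_q/x_q-1$. The claims for the other two estimators follow in the same way from (7) and the proof of Part 2 of Theorem 1. ∎
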